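# A SHORT PROOF OF CUBIC CONVERGENCE FOR A MULTIVARIATE OPTIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Chakraborty and Panda that the trapezoidal Newton algorithm converges locally with cubic order to a minimizer of a sufficiently differentiable function. Four derivatives are enough. The Hessian at the minimizer is assumed invertible, as it is tacitly in the original proof, and an example shows that the theorem is false without this assumption. The two stages of the algorithm are values of one two-point map, and the theorem follows from one elementary inequality for this map, applied twice.

*AMS Mathematics Subject Classification:* 90C25, 49M15, 65H10.

*Key words and phrases:* Newton's method, Trapezoidal rule, Unconstrained optimization, Cubic order convergence.

## 1. Introduction

Newton's method converges quadratically near a nondegenerate minimizer of a smooth function. The order rises to three if the Hessian at the current point is averaged with the Hessian at the Newton point. For root finding, this modification goes back to Traub [8] and to Weerakoon and Fernando [9]. Frontini and Sormani [4] and Cordero and Torregrosa [2] have studied such quadrature based methods for systems of equations. Chakraborty and Panda have treated the optimization problem, and have proved cubic convergence by means of Kronecker products and matrix Taylor series [1, Theorem 3.9].

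Shorter arguments than that of [1] are available. Grau-Sánchez, Grau and Díaz-Barrero [7, Sections 2 and 3.1] give a compact multivariate proof with formal power series. They expand two inverse Jacobians and the Newton error, and then collect coefficients. Graça and Lima [6, Proposition 3.1] clear the denominator and differentiate the resulting identity twice, but their analysis is restricted to one variable. Eshaghi Gordji et al. [3] clear the inverse matrix in the related midpoint-trapezoidal scheme, and then substitute an expansion of the Newton step into an expansion of the Jacobian. George et al. [5] obtain order three for the related Noor–Waseem method from conditions on the first two derivatives of the operator.

In this paper the point at which the second Hessian is evaluated is treated as an independent variable. Adding three first or second order Taylor formulas then gives a single inequality, which controls both the Newton stage and the trapezoidal stage. No inverse is expanded, no expansion is substituted into another, and the iteration map is not differentiated. The quadratic convergence of Newton's method is not needed as a separate result. The device of clearing the inverse appears in [3, 6], and the principle of gaining one order by a correction step is classical [8]. The contribution here is the reduction of the whole proof to one two-point inequality.

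The paper is arranged as follows. Section 2 recalls the algorithm, and Section 3 contains the complete proof. Section 4 gives examples concerning the hypotheses and the sharpness of the order. The error equation of [1], which is not needed for the theorem, is recovered in the Appendix.

## 2. The multivariate optimization algorithm

For the problem $\min_{x\in\mathbb R^s} f(x)$, write $g=\nabla f$ and $H=\nabla^2 f$. If $g(\alpha)=0$ and $f$ is twice continuously differentiable near $\alpha$, then for $x$ near $\alpha$,

$$
g(x)=\int_0^1 H\big(\alpha+t(x-\alpha)\big)(x-\alpha)\,dt. \tag{1}
$$

The trapezoidal rule for this integral suggests $\alpha\approx x-2[H(x)+H(\alpha)]^{-1}g(x)$. Putting the Newton point in place of the unknown $\alpha$ on the right gives the algorithm of [1]:

$$
\begin{aligned}
z_n&=x_n-H(x_n)^{-1}g(x_n),\\
x_{n+1}&=x_n-2\,[H(x_n)+H(z_n)]^{-1}g(x_n).
\end{aligned} \tag{2}
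$$

## 3. Convergence analysis of the scheme

Subsection 3.1 fixes the hypotheses. The inequality is proved in Subsection 3.2 and applied in Subsection 3.3.

### 3.1. Prerequisite

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Let $g(\alpha)=0$ and put $A=H(\alpha)$. The following conditions are assumed.

**(A1)** The function $f$ is twice continuously differentiable near $\alpha$, and there is a linear map $L:\mathbb R^s\to\mathbb R^{s\times s}$ such that

$$
H(\alpha+h)=A+L(h)+O(\|h\|^2)\qquad (h\to0).
$$

**(A2)** The matrix $A$ is invertible.

Condition (A1) is all that is needed from the hypothesis "sufficiently differentiable" of [1]. By Taylor's formula it holds if $f$ is four times differentiable at $\alpha$, and also if $f$ has a Lipschitz third derivative near $\alpha$.

Condition (A2) is not printed in the statement of [1, Theorem 3.9], but the proof there uses $A^{-1}$ from its equation (8) onwards. It is also implied by the conclusion, since otherwise (2) is undefined for the initial point $x_0=\alpha$. Example 4.1 shows that it is still needed if this initial point is excluded.

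The scheme (2) commutes with translations, so we take $\alpha=0$ in the proofs.

### 3.2. A definition and a lemma

**Definition 3.1** (*Two-point map*). Whenever $H(x)+H(y)$ is invertible, put

$$
T(x,y)=x-2\,[H(x)+H(y)]^{-1}g(x).
$$

With this notation, (2) reads

$$
z_n=T(x_n,x_n),\qquad x_{n+1}=T(x_n,z_n).
$$

**Lemma 3.2.** *Let $g(0)=0$, and let* (A1) *and* (A2) *hold at $\alpha=0$. There are $\delta>0$ and $K\ge1$ such that, for $\|x\|,\|y\|\le\delta$, the point $T(x,y)$ is defined and*

$$
\|T(x,y)\|\le K\|x\|\big(\|y\|+\|x\|^2\big). \tag{3}
$$

*Proof.* The matrix $S=H(x)+H(y)$ tends to $2A$ as $(x,y)\to(0,0)$. So $S^{-1}$ exists and is bounded for small $x$ and $y$. By (A1), together with (1) for the third line,

$$
\begin{aligned}
H(x)x&=Ax+L(x)x+O(\|x\|^3),\\
H(y)x&=Ax+O(\|x\|\,\|y\|),\\
2g(x)&=2\int_0^1\big(A+tL(x)\big)x\,dt+O(\|x\|^3)=2Ax+L(x)x+O(\|x\|^3).
\end{aligned}
$$

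Adding the first two lines and subtracting the third gives

$$
S\,T(x,y)=O\big(\|x\|\,\|y\|+\|x\|^3\big).
$$

Multiplication by $S^{-1}$ proves (3). $\square$

### 3.3. Third order convergence

Put $r=\min\{\delta,1/(3K)\}$ and suppose that $\|x_n\|\le r$. Inequality (3) with $x=y=x_n$ gives

$$
\|z_n\|\le 2K\|x_n\|^2\le r.
$$

So (3) also applies with $x=x_n$ and $y=z_n$, and gives

$$
\|x_{n+1}\|\le K(2K+1)\|x_n\|^3\le 3K^2\|x_n\|^3\le\tfrac13\|x_n\|.
$$

By induction, if $\|x_0\|\le r$, then all iterates are defined, satisfy these bounds, and tend to $\alpha=0$. Finally, if $f$ is convex near $\alpha$, then $f(x)\ge f(\alpha)+g(\alpha)^T(x-\alpha)=f(\alpha)$ near $\alpha$. This proves the theorem, with $C=3K^2$.

**Theorem 3.3** ([1, Theorem 3.9]). *Let $f:\mathbb R^s\to\mathbb R$ be locally convex at $\alpha$, with $\nabla f(\alpha)=0$ and $\nabla^2f(\alpha)$ invertible. Suppose that $f$ is four times differentiable at $\alpha$, or more generally satisfies* (A1). *Then $\alpha$ is a local minimizer of $f$, and there are $r,C>0$ with the following property. For every $x_0$ with $\|x_0-\alpha\|\le r$, the algorithm* (2) *is well defined, converges to $\alpha$, and satisfies*

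$$
\|x_{n+1}-\alpha\|\le C\|x_n-\alpha\|^3\qquad\text{for all } n\ge0.
$$

## 4. Examples

**Example 4.1** (*Invertibility cannot be omitted*). The function $f(x)=x^4$ is smooth and strictly convex, with minimizer $0$. For $x_n\ne0$, the scheme (2) gives $z_n=\frac23x_n$ and

$$
x_{n+1}=x_n-\frac{8x_n^3}{12x_n^2+\frac{16}{3}x_n^2}=\frac7{13}\,x_n.
$$

The convergence is only linear. Thus [1, Theorem 3.9] has to be read with (A2).

**Example 4.2** (*Smoothness and the exact order*). Let $2<p\le3$ and

$$
f(x)=\frac{x^2}{2}+\frac{|x|^{p+1}}{p+1}.
$$

This function is convex and of class $C^3$, and $f''(0)=1$. For $x_n>0$,

$$
z_n=\frac{(p-1)x_n^p}{1+p\,x_n^{p-1}},\qquad
x_{n+1}=\frac{(p-2)x_n^p+p\,z_n^{p-1}x_n}{2+p\,x_n^{p-1}+p\,z_n^{p-1}}.
$$

Since $p(p-1)+1>p$, the term $z_n^{p-1}x_n$ is $o(x_n^p)$ as $x_n\to0$. Hence, for small $x_0>0$, the iterates decrease to $0$ and $x_{n+1}/x_n^p\to(p-2)/2$. The order is therefore exactly $p$.

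The case $p<3$ shows that (A1) cannot be replaced by $f\in C^3$. The case $p=3$ shows that the order in Theorem 3.3 cannot be raised, even for polynomials.

## 5. Conclusion

Under (A1) and (A2), the local cubic convergence of (2) rests on the single inequality (3). Its first application shows that the Newton point has a second order error. Its second application turns this into a third order error for the next iterate. The same two estimates show that the iteration is well defined and convergent. Convexity is used only to identify the limit as a minimizer.

## 6. Appendix

The expansions in [1, 7] also yield the leading term of the error. This can be recovered by keeping one more term in the proof of Lemma 3.2.

Take $\alpha=0$, assume (A2), and let $f$ be five times differentiable at $0$. For $k=2,3$, define the $k$-linear maps $C_k=\frac1{k!}A^{-1}D^kg(0)$. Taylor's formula gives

$$
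\begin{aligned}
A^{-1}H(x)x&=x+2C_2(x,x)+3C_3(x,x,x)+O(\|x\|^4),\\
A^{-1}H(y)x&=x+2C_2(y,x)+O(\|x\|\,\|y\|^2),\\
2A^{-1}g(x)&=2x+2C_2(x,x)+2C_3(x,x,x)+O(\|x\|^4).
\end{aligned}
$$

Combining these lines as before,

$$
\tfrac12A^{-1}S\,T(x,y)=C_2(y,x)+\tfrac12C_3(x,x,x)+O\big(\|x\|\,\|y\|^2+\|x\|^4\big).
$$

For $\|y\|\le\|x\|$ we have $\frac12A^{-1}S=I+O(\|x\|)$. Together with (3), this gives

$$
T(x,y)=C_2(y,x)+\tfrac12C_3(x,x,x)+O\big(\|x\|^2\|y\|+\|x\|^4\big). \tag{4}
$$

The choice $y=x$ shows that $z=T(x,x)=C_2(x,x)+O(\|x\|^3)$. In particular $\|z\|\le\|x\|$ for small $x$, and the choice $y=z$ in (4) proves the following.

**Proposition 6.1.** *In the setting of Theorem 3.3, let $f$ be five times differentiable at $\alpha$, and put $e_n=x_n-\alpha$. Then*

$$
e_{n+1}=C_2\big(C_2(e_n,e_n),e_n\big)+\tfrac12C_3(e_n,e_n,e_n)+O(\|e_n\|^4).
$$

In the Kronecker notation of [1], the leading term is $\big[\frac12C_3+C_2(C_2\otimes I_s)\big]e_n^{\times3}$, in agreement with the error equation found there.
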